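# A short proof of the group bounds for the Lasso via worst possible sub-directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of van de Geer's bounds for a group of Lasso coefficients (Theorem 2.1 of arXiv:1403.7023). Both parts of the theorem follow from one inequality, and we never need to show that the estimation error lies in a cone. Part I is obtained as stated. Part II is obtained for all values of the constant $L$ in the compatibility condition at once. The value of $L$ printed in the original is in general too small, and a noiseless example with three variables refutes the printed statement. Our result gives the corrected statement. It also gives the printed one for exactly those values of the constants for which that statement is true.

## 1. Introduction

We study the error of the Lasso on a subset $J$ of the coefficients of a high-dimensional linear model. The main theorem of van de Geer [8, Theorem 2.1] controls this error through the worst possible sub-direction, obtained by regressing the variables in $J$ on the others. Part I of that theorem gives two bounds depending on $|J|$. Part II is a sharp oracle inequality in which only the active variables in $J$ are counted.

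The proof of Part II in [8] splits the error terms into active and inactive parts and sets aside the case where the conclusion is trivial. In the remaining case it derives a cone condition in $\mathbb R^J$, converts this into a second cone condition in $\mathbb R^p$, and returns to the starting inequality. We replace these steps by the one-line estimate (3.2), which holds for every vector and does not involve the Lasso. Part II then follows by adding two inequalities and completing a square.

The conversion between the two cones in [8] contains a slip: a term in the numerator of $L$ should carry a factor 2. For this reason **Part II as printed is false in general**. We prove a statement that implies the corrected version, and we determine exactly when the correction is needed. All references to [8] concern the arXiv text of March 2014, which we have not compared with the later journal version.

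### 1.1. Related work

The only earlier proof of the group theorem that we know is the one in [8]. We keep its opening step, which tests the Karush–Kuhn–Tucker (KKT) conditions along the sub-direction.

When $J$ contains all variables, the sharp oracle inequality is due to Koltchinskii, Lounici and Tsybakov [6], as is the way we complete the square. Refinements are given in [7] and [9, Theorem 1.3.2]. Under compatibility-type conditions, these arguments also pass through a cone condition for the error.

Design conditions that hold for all vectors, at the price of an additional $\ell_1$-term, are not new. They appear in Juditsky and Nemirovski [5], as the universal distortion property of de Castro [3], and as the robust null space property [4]. The compatibility factor in [2] is of a similar nature. Inequality (3.2) applies this idea along the sub-direction.

For lower bounds involving compatibility constants see [1] and [10]. Our proofs use no result from any of these papers.

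### 1.2. Organization of the paper

Section 2 introduces the notation. Subsection 2.1 states the bounds, and Subsection 2.2 shows that the correction of $L$ cannot be avoided. The proofs are collected in Section 3, where Subsection 3.1 contains the entire proof of the main theorem.

## 2. The linear model with fixed design

Let $Y=X\beta^0+\epsilon$, where $X$ is an $n\times p$ matrix. Write $\langle a,b\rangle_n:=a^Tb/n$ and $\|a\|_n^2:=\langle a,a\rangle_n$. For $\lambda>0$, let $\hat\beta$ be any minimizer of $\|Y-X\beta\|_n^2+2\lambda\|\beta\|_1$, and put $\Delta:=\hat\beta-\beta^0$. Minimizers are characterized by the KKT conditions

$$
X^T(Y-X\hat\beta)/n=\lambda\hat z,\qquad \|\hat z\|_\infty\le1,\qquad \hat z_j\hat\beta_j=|\hat\beta_j|\ \text{ for all } j. \tag{2.1}
$$

### 2.1. A bound for a group of variables

Fix a non-empty set $J\subset\{1,\dots,p\}$ and a tuning parameter $\lambda_{J,0}\ge0$. The subscript $-J$ denotes the complement of $J$. For $j\in J$, column $j$ of the matrix $\hat\Gamma_J$ is a minimizer of

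$$
\gamma\mapsto\|X_j-X_{-J}\gamma\|_n^2+2\lambda_{J,0}\|\gamma\|_1 .
$$

The matrix $\hat C_J$ maps $u\in\mathbb R^J$ to the vector in $\mathbb R^p$ that equals $u$ on $J$ and $-\hat\Gamma_Ju$ outside $J$. With $|||\cdot|||_1$ the largest $\ell_1$-norm of a column, set

$$
Z:=X\hat C_J=X_J-X_{-J}\hat\Gamma_J,\qquad g:=|||\hat\Gamma_J|||_1,
$$

so that $|||\hat C_J|||_1=1+g$. The definition of $g$ and the KKT conditions for the columns of $\hat\Gamma_J$ give

$$
\|\hat\Gamma_Ju\|_1\le g\|u\|_1,\qquad \|X_{-J}^TZu\|_\infty/n\le\lambda_{J,0}\|u\|_1\qquad(u\in\mathbb R^J). \tag{2.2}
$$

Theorem 2.1 uses nothing else about $\hat\Gamma_J$. In particular it also covers the unnormalized criterion displayed in [8], for which (2.2) holds with the smaller constant $\lambda_{J,0}/(2n)$.

The smallest eigenvalue and the compatibility constant are

$$
\hat\phi_J^2:=\min_{\|u\|_2=1}\|Zu\|_n^2,\qquad
\hat\phi^2(L,T):=\min\bigl\{|T|\,\|Xv\|_n^2:\ \|v_T\|_1=1,\ \|v_{-T}\|_1\le L\bigr\}.
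$$

Following [8], we put $\hat\phi(\infty,T):=\hat\phi_J$. We read $|T|/\hat\phi^2(L,T)$ as zero when $T$ is empty. Otherwise a bound with a vanishing denominator is void.

For non-negative constants $\bar\lambda_{J,\epsilon}$, $\lambda_{J,\epsilon}$ and $\lambda_{J,\rm rem}$, define

$$
\begin{aligned}
\bar{\mathcal T}_{J,\epsilon}&:=\bigl\{|\langle Zu,\epsilon\rangle_n|\le\bar\lambda_{J,\epsilon}\sqrt{|J|}\,\|Zu\|_n\ \text{ for all } u\in\mathbb R^J\bigr\},\\
\mathcal T_{J,\epsilon}&:=\bigl\{\|Z^T\epsilon\|_\infty/n\le\lambda_{J,\epsilon}\bigr\},\\
\mathcal T_{J,\rm rem}&:=\bigl\{\lambda_{J,0}\|\Delta\|_1\le\lambda_{J,\rm rem}\bigr\}.
\end{aligned}
$$

**Theorem 2.1.**

**Part I.** *On $\bar{\mathcal T}_{J,\epsilon}$ we have*

$$
\Bigl(1-\frac{\lambda_{J,0}|J|g}{\hat\phi_J^2}\Bigr)\|Z\Delta_J\|_n\le\frac{\sqrt{|J|}}{\hat\phi_J}\Bigl(\bar\lambda_{J,\epsilon}\hat\phi_J+\lambda_{J,0}\|\Delta_{-J}\|_1+\lambda(1+g)\Bigr) \tag{2.3}
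$$

*and*

$$
\|Z\Delta_J\|_n\le\frac{\sqrt{|J|}}{\hat\phi_J}\Bigl(\bar\lambda_{J,\epsilon}\hat\phi_J+(\lambda+\lambda_{J,0}\|\Delta\|_1)(1+g)\Bigr). \tag{2.4}
$$

**Part II.** *Suppose $g<1$. Take any $L\in[0,\infty]$ and put*

$$
\mu(L):=\lambda(1-g)-\lambda_{J,\epsilon}-\lambda_{J,\rm rem}-\frac{2\lambda(1+g)}{1+L}.
$$

*On $\mathcal T_{J,\epsilon}\cap\mathcal T_{J,\rm rem}$, every $\beta\in\mathbb R^p$, with support $S$, satisfies*

$$
\|Z\Delta_J\|_n^2+2\mu(L)\|\hat\beta_J-\beta_J\|_1\le\frac{4\lambda^2|J\cap S|}{\hat\phi^2(L,J\cap S)}+\|Z(\beta_J-\beta_J^0)\|_n^2. \tag{2.5}
$$

Part I is Part I of [8, Theorem 2.1]. In Part II of that theorem one assumes $g<1$, chooses $\lambda_1\ge0$ such that

$$
D:=\lambda(1-g)-\lambda_{J,\epsilon}-\lambda_{J,\rm rem}(1+g)-\lambda_1\ge0,
$$

and claims on $\mathcal T_{J,\epsilon}\cap\mathcal T_{J,\rm rem}$ the inequality

$$
\|Z\Delta_J\|_n^2+2(D\wedge\lambda_1)\|\hat\beta_J-\beta_J\|_1\le\frac{4\lambda^2|J\cap S|}{\hat\phi^2(L,J\cap S)}+\|Z(\beta_J-\beta_J^0)\|_n^2. \tag{2.6}
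$$

The printed value $L_0$ and the corrected value $L_*$ of $L$ are

$$
L_0:=\frac{\lambda_{J,\epsilon}+(\lambda+\lambda_{J,\rm rem})(1+g)+\lambda g+\lambda_1}{D},\qquad
L_*:=\frac{\lambda_{J,\epsilon}+(\lambda+\lambda_{J,\rm rem})(1+g)+2\lambda g+\lambda_1}{D}.
$$

Both are infinite when $D=0$.

**Corollary 2.1.** *Let $g<1$, $\lambda_1\ge0$ and $D\ge0$. On $\mathcal T_{J,\epsilon}\cap\mathcal T_{J,\rm rem}$, inequality (2.6) holds with $L=L_*$, even if $D\wedge\lambda_1$ is replaced by $\lambda_1$. It holds with $L=L_0$ whenever*

$$
D\wedge\lambda_1\le\lambda_1+g\lambda_{J,\rm rem}-\frac{gD}{2+g}. \tag{2.7}
$$

**Remark 2.1.** The argument in [8] itself leads to $L_*$. With $u=\hat\beta_J-\beta_J$, it first obtains $\|u_{J\setminus S}\|_1\le(2\lambda/D-1)\|u_{J\cap S}\|_1$. Passing from $u$ to $\hat C_Ju$ then produces the constant

$$
(1+g)(2\lambda/D-1)+g=L_*,
$$

where [8] has $L_0$. The two constants agree when $g=0$, and always $1+L_*\le\frac43(1+L_0)$.

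**An asymptotic scenario.** Let $\lambda\asymp\sqrt{\log p/n}$ and $g\le g_0$ for a fixed $g_0<1$. Suppose that $\mathcal T_{J,\epsilon}\cap\mathcal T_{J,\rm rem}$ has probability tending to one, with $\lambda_{J,\epsilon}+\lambda_{J,\rm rem}\le\lambda(1-g_0)/2$. For $L=16/(1-g_0)$ we have $\mu(L)\ge\lambda(1-g_0)/4$. If $S$ is the support of $\beta^0$ and $\hat\phi(L,J\cap S)$ stays away from zero, then (2.5) gives

$$
\|Z\Delta_J\|_n^2=\mathcal O_{\mathbb P}\bigl(|J\cap S|\log p/n\bigr),\qquad
\|\Delta_J\|_1=\mathcal O_{\mathbb P}\bigl(|J\cap S|\sqrt{\log p/n}\bigr).
$$

### 2.2. The constant $L$

This subsection is not needed for the proof of Theorem 2.1. We first show that (2.6) can fail for $L=L_0$.

**Example 2.1.** Let $n=2$ and $p=3$, let $e_1,e_2$ be orthonormal for $\langle\cdot,\cdot\rangle_n$, and take

$$
X_1=5e_1-e_2,\qquad X_2=2e_1+e_2,\qquad X_3=2e_2,\qquad J=\{1,2\}.
$$

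Let $\epsilon=0$ and $\lambda_{J,0}=\lambda_{J,\epsilon}=\lambda_{J,\rm rem}=0$, so that both events of Part II hold. Take $\lambda=4$ and $\lambda_1=1/13$. Then

$$
\hat\Gamma_J=(-\tfrac12,\tfrac12),\qquad g=\tfrac12,\qquad D=\tfrac{25}{13},\qquad L_0=\tfrac{21}{5}.
$$

The kernel of $X$ is spanned by $(-4,10,-7)^T$. Since $17/4>21/5$, it misses the compact set in the definition of $\hat\phi(L_0,\{1\})$. Hence $\hat\phi(L_0,\{1\})>0$.

For $m>0$ put

$$
\beta=\beta^0=(4m+1,\ 0,\ 7m+3)^T,\qquad \hat\beta=(0,\ 10m+2,\ \tfrac12)^T.
$$

Then $Y-X\hat\beta=e_1+2e_2$ and $X^T(Y-X\hat\beta)/n=(3,4,4)^T$, so $\hat\beta$ satisfies (2.1). It is the only Lasso solution: all solutions have the same residual, hence first coordinate zero, and $X_2,X_3$ are linearly independent.

Here $J\cap S=\{1\}$. The right-hand side of (2.6) with $L=L_0$ equals $64/\hat\phi^2(L_0,\{1\})$, which is finite and does not depend on $m$. The left-hand side is at least $2(14m+3)/13$. The printed inequality therefore fails for large $m$.

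More generally, the coefficient $\mu(L)$ in Theorem 2.1 cannot be increased.

**Theorem 2.2.** *Fix $\lambda>0$, $g\in[0,1)$, $\lambda_{J,\epsilon}\ge0$, $\lambda_{J,\rm rem}\ge0$, $L\in[g,\infty)$ and $\mu>\mu(L)$, and let $J=\{1,2\}$. There are an invertible $3\times3$ design, a tuning parameter $\lambda_{J,0}$ and vectors $\beta^0,\beta,\epsilon$ such that $|||\hat\Gamma_J|||_1=g$, the events $\mathcal T_{J,\epsilon}$ and $\mathcal T_{J,\rm rem}$ hold, and (2.5) fails when $\mu(L)$ is replaced by $\mu$.*

**Corollary 2.2.** *Fix $\lambda$, $g$, $\lambda_{J,\epsilon}$, $\lambda_{J,\rm rem}$ and $\lambda_1$ as in Corollary 2.1. The printed statement, namely (2.6) with $L=L_0$, is valid in every model with these constants if and only if (2.7) holds.*

## 3. Proofs

### 3.1. Proofs for Subsection 2.1: A bound for a group of variables

**Proof of Theorem 2.1.** Let $\beta\in\mathbb R^p$ have support $S$, and put

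$$
T:=J\cap S,\qquad u:=\hat\beta_J-\beta_J,\qquad v:=\hat C_Ju,\qquad r:=\lambda_{J,0}\bigl(\|\Delta_{-J}\|_1+g\|\Delta_J\|_1\bigr).
$$

For $j\in J\setminus T$ we have $u_j\hat z_j=|u_j|$. Hence

$$
v^T\hat z=u^T\hat z_J-(\hat\Gamma_Ju)^T\hat z_{-J}\ge(1-g)\|u\|_1-2\|u_T\|_1 .
$$

Multiply the equation in (2.1) by $v^T$, and use $Xv=Zu$ together with

$$
Y-X\hat\beta=\epsilon-Z\Delta_J-X_{-J}(\Delta_{-J}+\hat\Gamma_J\Delta_J).
$$

By (2.2), the last term contributes at most $r\|u\|_1$ in absolute value. Therefore

$$
\langle Zu,Z\Delta_J-\epsilon\rangle_n\le2\lambda\|u_T\|_1+\bigl(r-\lambda(1-g)\bigr)\|u\|_1. \tag{3.1}
$$

**Part I.** Take $\beta=\beta^0$, so that $u=\Delta_J$. The right-hand side of (3.1) is at most $(\lambda(1+g)+r)\|u\|_1$, and $\|u\|_1\le\sqrt{|J|}\,\|Zu\|_n/\hat\phi_J$. We may assume $Zu\ne0$. Dividing by $\|Zu\|_n$ gives, on $\bar{\mathcal T}_{J,\epsilon}$,

$$
\|Z\Delta_J\|_n\le\frac{\sqrt{|J|}}{\hat\phi_J}\bigl(\bar\lambda_{J,\epsilon}\hat\phi_J+\lambda(1+g)+r\bigr).
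$$

Inserting $\|\Delta_J\|_1\le\sqrt{|J|}\,\|Z\Delta_J\|_n/\hat\phi_J$ in $r$ gives (2.3). Inserting $r\le\lambda_{J,0}(1+g)\|\Delta\|_1$ gives (2.4).

**Part II.** We have

$$
\|u_T\|_1\le\frac{1+g}{1+L}\|u\|_1+\frac{\sqrt{|T|}}{\hat\phi(L,T)}\|Zu\|_n. \tag{3.2}
$$

Indeed, if $L<\infty$ and the first term on the right does not suffice, then $\|v\|_1\le(1+g)\|u\|_1<(1+L)\|v_T\|_1$, so the second term suffices by the definition of $\hat\phi(L,T)$. For $L=\infty$, use $\|u_T\|_1\le\sqrt{|T|}\,\|u\|_2$.

On $\mathcal T_{J,\epsilon}\cap\mathcal T_{J,\rm rem}$ we have $\langle Zu,\epsilon\rangle_n\le\lambda_{J,\epsilon}\|u\|_1$ and, since $g<1$, also $r\le\lambda_{J,\rm rem}$. Put $K:=2\lambda\sqrt{|T|}/\hat\phi(L,T)$. Adding $2\lambda$ times (3.2) to (3.1) yields

$$
\langle Zu,Z\Delta_J\rangle_n+\mu(L)\|u\|_1\le K\|Zu\|_n\le\tfrac12K^2+\tfrac12\|Zu\|_n^2 .
$$

This is (2.5), because $\Delta_J-u=\beta_J-\beta_J^0$ and hence

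$$
2\langle Zu,Z\Delta_J\rangle_n-\|Zu\|_n^2=\|Z\Delta_J\|_n^2-\|Z(\beta_J-\beta_J^0)\|_n^2. \qquad\square
$$

**Proof of Corollary 2.1.** We have $1+L_*=2\lambda(1+g)/D$ and $1+L_0=\lambda(2+g)/D$. Thus, also when $D=0$,

$$
\mu(L_*)=\lambda_1+g\lambda_{J,\rm rem},\qquad \mu(L_0)=\lambda_1+g\lambda_{J,\rm rem}-\frac{gD}{2+g}.
$$

Both assertions now follow from (2.5). $\square$

### 3.2. Proofs for Subsection 2.2: The constant $L$

**Proof of Theorem 2.2.** Since $\mu>\mu(L)$, we can choose $t$ with $1+t$ slightly larger than $(1+L)/(1+g)$ such that

$$
c:=2\lambda+(1+t)\bigl(\mu-\lambda(1-g)+\lambda_{J,\epsilon}+\lambda_{J,\rm rem}\bigr)>0.
$$

As $L\ge g$, we have $t>0$. We construct a model for each small $\eta>0$ and let $\eta\to0$.

*The design.* Put $\lambda_{J,0}=\rho:=\lambda_{J,\rm rem}\eta^3$, $\theta:=1-\sqrt\eta$ and $s:=(-1,1)^T$. With $e_1,e_2,e_3$ orthonormal for $\langle\cdot,\cdot\rangle_n$, define the invertible design

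$$
X_1=te_1+\eta e_2-(g+\rho)e_3,\qquad X_2=e_1+(g+\rho)e_3,\qquad X_3=e_3.
$$

Soft thresholding gives $\hat\Gamma_J=gs^T$. Hence

$$
Z_1=te_1+\eta e_2-\rho e_3,\qquad Z_2=e_1+\rho e_3,\qquad Z^TX_3/n=\rho s.
$$

The matrix $A:=Z^TZ/n$ is bounded and has determinant at least $\eta^2$, so $A^{-1}=\mathcal O(\eta^{-2})$.

As $\eta\to0$, the design converges to a matrix whose kernel is spanned by $(-1,\,t,\,-g(1+t))^T$. Since $t+g(1+t)>L$, this kernel misses the compact set in the definition of $\hat\phi(L,\{1\})$. Thus $\hat\phi(L,\{1\})$ stays bounded away from zero.

*The data.* Define $\Delta\in\mathbb R^3$ by

$$
A\Delta_J=(\lambda g+\lambda_{J,\epsilon}+\theta\lambda_{J,\rm rem})s-\lambda(1,1)^T,\qquad \Delta_3=-\theta\eta^{-3}-gs^T\Delta_J.
$$

Put $\hat\beta:=(1,t/\eta,1)^T$ and $\beta^0:=\hat\beta-\Delta$, and let $\epsilon$ solve

$$
X^T(\epsilon-X\Delta)/n=\lambda(1,1,1)^T .
$$

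This is (2.1), so $\hat\beta$ is the unique Lasso solution. Multiplying by $\hat C_J^T$ and using $X\Delta=Z\Delta_J-\theta\eta^{-3}X_3$, we find

$$
Z^T\epsilon/n=A\Delta_J-\theta\lambda_{J,\rm rem}s+\lambda\bigl((1,1)^T-gs\bigr)=\lambda_{J,\epsilon}s.
$$

So $\mathcal T_{J,\epsilon}$ holds. Moreover $\rho\|\Delta\|_1=\lambda_{J,\rm rem}\bigl(1-\sqrt\eta+\mathcal O(\eta)\bigr)$, so $\mathcal T_{J,\rm rem}$ holds for small $\eta$.

*The comparison vector.* Take $\beta:=(1+1/\eta,0,0)^T$. Then $J\cap S=\{1\}$ and $u:=\hat\beta_J-\beta_J=(-1,t)^T/\eta$. The vector $Zu=-e_2+(1+t)(\rho/\eta)e_3$ is bounded. Consequently

$$
\begin{aligned}
\|Z\Delta_J\|_n^2+2\mu\|u\|_1-\|Z(\beta_J-\beta_J^0)\|_n^2
&=2u^TA\Delta_J+2\mu\|u\|_1-\|Zu\|_n^2\\
&=\frac2\eta\Bigl(c-(1+t)\lambda_{J,\rm rem}\sqrt\eta\Bigr)-\|Zu\|_n^2 .
\end{aligned}
$$

This tends to infinity, whereas $4\lambda^2/\hat\phi^2(L,\{1\})$ stays bounded. $\square$

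**Proof of Corollary 2.2.** Sufficiency of (2.7) is part of Corollary 2.1. If (2.7) fails, then $D\wedge\lambda_1>\mu(L_0)$ and $0<D\le\lambda$. In particular $g\le L_0<\infty$, and Theorem 2.2 applies with $L=L_0$ and $\mu=D\wedge\lambda_1$. $\square$
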